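# EXACT MINIMAX ASYMPTOTICS FOR JACOBI-TYPE INVERSE PROBLEMS: THE REGULAR, SPARSE AND LOGARITHMIC CRITICAL CASES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study white noise inverse problems whose singular functions are Jacobi polynomials with parameters $\alpha,\beta>-1/2$ and whose singular values satisfy $b_l\sim b\,l^{-\nu}$. Willer (2009) determined their minimax $\mathbb L^p$ risk over needlet Besov balls up to logarithmic factors. We determine it up to a factor $1+o(1)$, for $1\le p<\infty$ and for smoothness above the threshold of embedding in $\mathbb L^p$. In the sparse zone it is equivalent to the minimax risk of a Bessel experiment on the half-line. In the regular zone it is equivalent to the value of an allocation problem for finite-dimensional Bayes risks. On the critical surface between the two zones we obtain the exact equivalent, which contains a logarithm, when the Besov integrability index equals $p$ or the fine index exceeds an explicit threshold. The other critical cases are not treated. The results apply to Wicksell's problem in white noise.

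*Key words and phrases:* statistical inverse problems, exact minimax constants, needlets, limit experiments, compound decisions.

## 1. Motivation

An unknown function $f\in\mathbb L^2([-1,1],(1-x)^\alpha(1+x)^\beta dx)$ is observed through

$$Y(v)=(Kf,v)+\varepsilon\xi(v).$$

Here $\xi$ is a Gaussian white noise, and $K^*K$ is diagonal in the basis of Jacobi polynomials with polynomially decaying eigenvalues. Let $R_\varepsilon$ be the minimax risk over a needlet Besov ball for the loss $\|\hat f-f\|_p^p$. Kerkyacharian, Petrushev, Picard and Willer (2007) proved an upper bound and Willer (2009) a lower bound. For $1<p<\infty$ and sufficient smoothness they give

$$c\,\varepsilon^{\zeta p}\le R_\varepsilon\le C\,\varepsilon^{\zeta p}[\log(1/\varepsilon)]^{p+1+\zeta p/2},$$

with an explicit exponent $\zeta$. Our aim is to replace these inequalities by an asymptotic equality. We do so throughout the regular and sparse zones, and on an explicit part of the surface that separates them.

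### 1.1 Place of the results in inverse problems theory

Exact constants for quadratic loss over ellipsoids go back to Pinsker (1980). For inverse problems see Cavalier and Tsybakov (2002). Over Besov bodies, Donoho and Johnstone (1998) expressed the constant through a Bayes minimax problem, and Zhang (2005) attained it adaptively by empirical Bayes methods. In these results the loss is quadratic and the coordinates are independent, so the problem splits into scalar ones.

No such splitting is available here. The $\mathbb L^p$ loss couples the resolution levels. Needlets are redundant, so their coefficients are linearly constrained and their noise is correlated. Their shape also changes with their position. The norm equivalences that overcome these difficulties at the level of rates all lose constant factors. We know of no earlier determination of the constant in the Jacobi model outside the Hilbertian setting.

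### 1.2 Main tools

The central tool is a slowly varying cutoff of frame coefficients. It increases the Besov norm by a factor close to one. It also acts as a contraction on the white noise, so the localized functions can be observed in *independent* experiments at *exactly* the original noise level. This reduces the problem to finite-dimensional models, whose limits are given by the Mehler–Heine and Darboux formulas.

Several ideas are borrowed:

- The two companion systems of the needlets are analogues of the vaguelettes of Donoho (1995), and we handle them by almost diagonal estimates as in Frazier and Jawerth (1990).
- Passing to a scale-invariant limit problem is the renormalization idea of Donoho and Low (1992).
- Thresholds that grow with the distance to a critical level appear in Delyon and Juditsky (1996).
- The upper bound in the regular zone uses the compound decision principle of Robbins (1951), as does Zhang (2005).
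- The matching lower bound uses priors that concentrate on the ball, as does Pinsker (1980).

Section 2 states the theorem. Section 3 describes the needlets and their limits. Section 4 proves the theorem from four lemmas, which are proved in Section 5.

## 2. Main result

### 2.1 Model and assumptions

By symmetry we take $\alpha\ge\beta>-1/2$. We use the variable $\theta=\arccos x\in(0,\pi)$, in which the Jacobi measure has density

$$\rho(\theta)=(1-\cos\theta)^\alpha(1+\cos\theta)^\beta\sin\theta .$$

Put $d=2\alpha+2$ and $\rho_0(t)=2^{\beta-\alpha}t^{d-1}$, so that $\rho\sim\rho_0$ at $0$.

Let $P_l$ be the orthonormal Jacobi polynomials, viewed as functions of $\theta$. We assume that $K^*KP_l=b_l^2P_l$ with $b_l>0$, and that for some $\nu>0$

$$0<b_-:=\liminf l^\nu b_l\le b_+:=\limsup l^\nu b_l<\infty .$$

The observation is equivalent to the sequence $b_l\langle f,P_l\rangle+\varepsilon\xi_l$, with independent standard normal $\xi_l$.

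Let $\psi_\lambda$, $\lambda=(j,k)$, be the needlets of Section 3.1. For an array $c=(c_\lambda)$ and a function $f$, set

$$|c|_j=2^{js}\big\|(c_{jk}\|\psi_{jk}\|_q)_k\big\|_{\ell^q},\qquad \|c\|_{\mathbf b}=\big\|(|c|_j)_j\big\|_{\ell^r},\qquad \|f\|_B=\big\|(\langle f,\psi_\lambda\rangle)_\lambda\big\|_{\mathbf b}. \tag{1}$$

The ball $\{f\in\mathbb L^2:\|f\|_B\le M\}$ is that of Willer (2009), who writes $\pi$ for our $q$. The minimax risk is

$$R_\varepsilon(M)=\inf_{\hat f}\ \sup_{\|f\|_B\le M}\mathbb E\|\hat f-f\|_p^p .$$

Define

$$\Delta=\tfrac1q-\tfrac1p,\qquad A=s+\nu+\tfrac12,\qquad E=s+\nu+d(\tfrac12-\tfrac1q),\qquad \Theta=sE-(s-d\Delta)A .$$

We assume $s>d\Delta_+$. The parameters are *regular* if $\Theta<0$, *sparse* if $\Theta>0$, and *critical* if $\Theta=0$. In the last two cases $E>0$. The exponent is

$$\zeta=\frac sA\quad\text{if }\Theta\le0,\qquad\qquad \zeta=\frac{s-d\Delta}{E}\quad\text{if }\Theta\ge0 .$$

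In the critical case, $E=A$ holds exactly when $p=q$. In the critical case we also put

$$u=q\ \text{ if }p=q,\qquad u=r\ \text{ if }p\ne q,\qquad \Lambda=E^{-1}\log_2(1/\varepsilon).$$

### 2.2 Limit problems

Section 3.1 defines an operator $D$, needlets $\psi_\lambda$ and functions $\psi^+_\lambda=(2^{-j}D)^\nu\psi_\lambda$ in two further settings, with levels $j\in\mathbb Z$. On the *half-line* with density $\rho_0$, $D$ is the square root of the Bessel operator. On the *line*, $D=|d/dt|$ and the needlets depend on a phase $\phi$. **When $\alpha=\beta$, "half-line" always means two disjoint copies of it**, one for each endpoint. We write $\dot W$ for white noise.

**The Bessel experiment.** Let $\mathcal S$ be the space of functions on the half-line whose Hankel transform belongs to $C_c^\infty(0,\infty)$. From the observation $D^{-\nu}g+\varepsilon\dot W$, and with the norm (1), define

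$$\mathcal E(\varepsilon)=\inf_{\hat g}\ \sup_{g\in\mathcal S,\ \|g\|_B\le1}\mathbb E\|\hat g-g\|_p^p .$$

**Block priors.** Choose integers $j_0\le j_1$ and a positive multiple $T$ of $2^{1-j_0}\pi$. Put $n_j=2^jT/\pi$ and

$$W=\{(j,k):j_0\le j\le j_1,\ 0\le k<n_j\}.$$

A *block prior* consists of these data and a finitely supported probability $\Pi$ on $\mathbb R^W$. Its *levels* are $j_0-1,\dots,j_1+1$.

On the line with phase $\phi$, draw $c\sim\Pi$, set $g_c=\sum_{\lambda\in W}c_\lambda\psi_\lambda^+$, and observe $D^{-\nu}g_c+\varepsilon\dot W$. The Bayes risk per unit length is

$$\mathcal B_\varepsilon(\phi,\Pi)=\frac1T\inf_{\hat g}\mathbb E\int_0^T|\hat g-g_c|^p\,dt .$$

For each level $j$ of the prior put

$$\gamma_j(\phi,\Pi)=2^{js}\,T^{-1/q}\,\|\psi_{j0}\|_q\,\Big\|\Big(\sum_{\iota\in\mathbb Z}\big\|\langle g_c,\psi_{j,k+\iota n_j}\rangle\big\|_{\mathbb L^q(\Pi)}\Big)_{0\le k<n_j}\Big\|_{\ell^q}, \tag{2}$$

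and put $\gamma_j=0$ for the other $j$. This quantity bounds the size of level $j$ per unit length when the line is tiled by independent copies of $g_c$.

**Profiles.** A *profile* $\mathbf P$ is a finite family of non-overlapping compact subintervals of $(0,\pi)$, called *steps*, each carrying a block prior. Write $\Pi_\theta$ for the prior at $\theta$, and let

$$\phi(\theta)=\frac{(2\alpha-1)\pi}{4}-\frac{(\alpha+\beta+1)\theta}{2}.$$

With integrals taken over the steps, define

$$\operatorname{val}_\varepsilon(\mathbf P)=\int\mathcal B_\varepsilon(\phi(\theta),\Pi_\theta)\,\rho(\theta)^{1-p/2}d\theta,$$

$$\operatorname{cost}(\mathbf P)=\Big\|\Big(\big\|\rho(\theta)^{1/q-1/2}\gamma_j(\phi(\theta),\Pi_\theta)\big\|_{\mathbb L^q(d\theta)}\Big)_j\Big\|_{\ell^r},$$

$$\mathcal F(\varepsilon)=\sup\{\operatorname{val}_\varepsilon(\mathbf P):\operatorname{cost}(\mathbf P)\le1\}.$$

For the critical case, a *cone profile* is defined in the same way on the half-line, with $\rho_0$ in place of $\rho$ and with the constant phase $\phi(0)$. It *has length* $n>0$ if its steps lie in some interval $[2^{-n}\sigma,\sigma]$. When $p\ne q$ we require in addition that $k=n|E-A|/A$ be an integer and that all levels of the profile lie among $k$ consecutive integers. Set

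$$\mathcal C(\varepsilon)=\sup\big\{n^{-1}\operatorname{val}_\varepsilon(\mathbf P):\ n>0,\ \mathbf P\text{ has length }n,\ \operatorname{cost}(\mathbf P)\le n^{1/u}\big\}.$$

### 2.3 Minimax constants

**Theorem 1.** *Let $1\le p<\infty$, $1\le q,r\le\infty$, $s>d\Delta_+$ and $M>0$. Suppose that one of the following holds, and define $V$ accordingly:*

*(i) $\Theta<0$, and $V(\varepsilon)=\mathcal F(\varepsilon)$;*

*(ii) $\Theta>0$, and $V(\varepsilon)=\mathcal E(\varepsilon)$;*

*(iii) $\Theta=0$ and $u>p(1-\zeta)$, and $V(\varepsilon)=\Lambda^{1-p/u}\,\mathcal C(\Lambda^{1/u}\varepsilon)$.*

*If $b_l\sim b\,l^{-\nu}$, then as $\varepsilon\to0$*

$$R_\varepsilon(M)=(1+o(1))\,M^p\,V\!\Big(\frac{\varepsilon}{bM}\Big).$$

*If $b_-<b_+$, the right side is a lower bound with $b=b_+$ and an upper bound with $b=b_-$.*

*In the respective cases, $\varepsilon^{-\zeta p}\mathcal F(\varepsilon)$, $\varepsilon^{-\zeta p}\mathcal E(\varepsilon)$ and $\varepsilon^{-\zeta p}\mathcal C(\varepsilon)$ are positive, finite and continuous. As functions of $\log_2\varepsilon$ they have periods $A$, $E$ and $A$. The last one is constant when $p\ne q$.*

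Thus, when $b_l\sim b\,l^{-\nu}$ and $\Theta\neq0$, the risk is asymptotic to $\varepsilon^{\zeta p}$ times a periodic function of $\log\varepsilon$. In case (iii) with $p\ne q$ the theorem reads

$$R_\varepsilon(M)\sim\mathcal C(1)\,M^{p(1-\zeta)}\Big(\frac\varepsilon b\Big)^{\zeta p}\Big(\frac{\log_2(1/\varepsilon)}{E}\Big)^{1-p(1-\zeta)/r}.$$

The condition on $u$ is automatic when $p=q$. The proof of Lemma 3 shows that $p(1-\zeta)<\min(p,q)$ on the critical surface, so the condition also holds whenever $r\ge\min(p,q)$.

The theorem does not cover the case $\Theta=0$, $p\ne q$, $r\le p(1-\zeta)$. The constants are variational rather than in closed form, and our estimators depend on the parameters of the ball.

### 2.4 Comparison with other problems

The function $\mathcal F$ is the counterpart of the Bayes minimax value of Donoho and Johnstone (1998). In their setting the Besov budget is shared among levels. Here it is shared among levels and positions, with weights $\rho^{1-p/2}$ in the loss and $\rho^{1-q/2}$ in the constraint. The phase $\phi(\theta)$ records how the Gauss nodes of different levels are shifted relative to one another.

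In periodic deconvolution (Johnstone, Kerkyacharian, Picard and Raimondo (2004)), the sparse rate comes from a spike whose position is unknown. In the Jacobi sparse zone the difficult position is a known endpoint. Our proof shows that a bounded number of coefficients there carry all but an arbitrarily small fraction of the risk. The parameter $\beta$ enters $\mathcal E$ only through the factor $2^{\beta-\alpha}$ and the number of copies of the half-line.

### 2.5 Application to Wicksell's problem

We use the white noise formulation of Willer (2009), which rests on Johnstone and Silverman (1991). The singular functions in $\mathbb L^2([0,1],dx/4x)$ are $4(l+1)^{1/2}x^2P_l^{(0,1)}(2x^2-1)$, and $b_l=\frac{\pi}{16}(1+l)^{-1/2}$.

The map $f\mapsto f(x)/(\sqrt{32}\,x^2)$, with $x=\sin(\theta/2)$, is an isometry onto our model with $\alpha=1$, $\beta=0$, $\nu=1/2$ and $b=\pi/16$. The loss is a constant multiple of $\int_0^1|\hat f-f|^px^{3-2p}dx$, and

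$$\Theta=4\big(\tfrac1q-\tfrac1p\big)+s\big(\tfrac32-\tfrac4p\big).$$

For $q=p$, Theorem 1 gives the exact equivalent of the risk for all $s>0$, $1\le p<\infty$ and $1\le r\le\infty$. The problem is regular for $p<8/3$ and sparse for $p>8/3$. At $p=8/3$ the equivalent has order $(\varepsilon^{8/3}\log(1/\varepsilon))^{s/(s+1)}$.

## 3. Construction and properties of needlets

### 3.1 Construction in the three settings

Let $e(z)=z^{-\alpha}J_\alpha(z)$, and let $z_1<z_2<\cdots$ be its positive zeros. The operator $D$ is specified by the kernels of its functions.

| Setting | Density | Kernel $H(D)(t,t')$ | Nodes $t_{jk}$ |
|---|---|---|---|
| interval | $\rho$ | $\sum_lH(l)P_l(t)P_l(t')$ | zeros of $P_{2^j}$, $j\ge1$ |
| half-line | $\rho_0$ | $2^{\alpha-\beta}\int_0^\infty H(\xi)e(\xi t)e(\xi t')\xi^{d-1}d\xi$ | $2^{-j}z_k$, $k\ge1$ |
| line | $1$ | $\pi^{-1}\int_0^\infty H(\xi)\cos(\xi(t-t'))\,d\xi$ | $2^{-j}(k\pi+\phi)$, $k\in\mathbb Z$ |

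Fix a smooth function $a$ supported in $[1/2,2]$ and positive on $[3/4,7/4]$, with $\sum_{j\in\mathbb Z}a^2(2^{-j}\xi)=1$ for $\xi>0$. In each setting define

$$\frac1{v_\lambda}=\mathbf 1_{[0,2^j)}(D)(t_\lambda,t_\lambda),\qquad \psi_\lambda=\sqrt{v_\lambda}\;a(2^{1-j}D)(\cdot,t_\lambda),\qquad \psi_\lambda^\pm=(2^{-j}D)^{\pm\nu}\psi_\lambda .$$

On the interval one adds $P_0$ at level $0$ and obtains the needlets of Petrushev and Xu (2005). The coefficient of $P_0$ can be estimated with error $O(\varepsilon)=o(\varepsilon^\zeta)$, and deleting it does not increase $\|f\|_B$. We therefore assume from now on that $f\perp P_0$.

The identity $\|g\|_2^2=\sum_kv_{jk}\,g(t_{jk})^2$ holds for functions with spectrum in $[0,2^j)$. It is Gauss quadrature on the interval, and Parseval's identity for Fourier–Bessel or Fourier series in the other two settings. Hence $(\psi_\lambda)$ is a tight frame. Expanding $D^{-\nu}f$ in it gives

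$$f=\sum_\lambda c_\lambda\psi^+_\lambda,\qquad c_\lambda=\langle f,\psi_\lambda^-\rangle . \tag{3}$$

On the half-line we use (3) only for functions in $\mathcal S$, a space that contains every $\psi_\lambda^+$.

### 3.2 Properties

Let $\mu_j(t)$ be the measure of the ball of radius $2^{-j}$ about $t$, and let $G_\lambda(t)=1+2^j|t-t_\lambda|$. The following facts are from Petrushev and Xu (2005). For the lower bound on the norms see Kerkyacharian et al. (2007) and Willer (2009).

**Theorem 2.** *The nodes of level $j$ cut $(0,\pi)$ into intervals of length $\asymp2^{-j}$. One has $v_\lambda\asymp\mu_j(t_\lambda)$ and $\|\psi_\lambda\|_w\asymp v_\lambda^{1/w-1/2}$ for $1\le w\le\infty$. For smooth $H$ supported in $[1/4,1]$ and every $n$,*

$$|H(2^{-j}D)(t,t')|\le C_{n,H}\,\big(\mu_j(t)\mu_j(t')\big)^{-1/2}\,(1+2^j|t-t'|)^{-n}.$$

On the line these facts are elementary. They pass to the half-line by the convergence of nodes, kernels and norms established in the proof of Lemma 1(a).

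Let $\psi^\bullet$ stand for any of $\psi,\psi^+,\psi^-$. Since $\mu_j(t)\le C\mu_j(t')(1+2^j|t-t'|)^{d-1}$, we have for every $n$

$$|\psi_\lambda^\bullet|\le C_nv_\lambda^{-1/2}G_\lambda^{-n},\qquad |\langle\psi^\bullet_\lambda,\psi^\bullet_{\lambda'}\rangle|\le C_nG_\lambda(t_{\lambda'})^{-n}\,\mathbf 1_{|j-j'|\le1}. \tag{4}$$

By Schur's test, any matrix satisfying the second bound is bounded for $\|\cdot\|_{\mathbf b}$. In particular the coefficients in (3) satisfy $\|c\|_{\mathbf b}\le C\|f\|_B$.

Let $n>d+1$, and let $\mathcal Z$ be a set of indices with $\sup_t\sum_{\lambda\in\mathcal Z}G_\lambda(t)^{-n}\le C$, for instance a single level. If $|g_\lambda|\le v_\lambda^{-1/2}G_\lambda^{-n}$, then

$$\Big\|\sum_{\lambda\in\mathcal Z}x_\lambda g_\lambda\Big\|_p^p\le C\sum_{\lambda\in\mathcal Z}|x_\lambda|^pv_\lambda^{1-p/2}. \tag{5}$$

This follows from Hölder's inequality with weights $G_\lambda^{-n}$, whose integrals are $O(v_\lambda)$.

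We need two further results. The first identifies the local limits of the Jacobi needlets.

**Lemma 1.** *(a) Fix $(j,k)$, with the nodes of the interval ranked from $0$. As $J\to\infty$, the function $2^{-Jd/2}\psi^\bullet_{J+j,k}(2^{-J}t)$ converges locally uniformly to the function $\psi^\bullet_{jk}$ of the half-line.*

*(b) Where $2^j\sin\theta\to\infty$, the nodes of the interval can be labelled so that $2^jt_{jk}=k\pi+\phi(t_{jk})+o(1)$. Fix $(j,k)$ and let $2^J\sin\theta_0\to\infty$, with $k_0=2^{J+j}\theta_0/\pi$ an integer. Then*

$$2^{-J/2}\rho(\theta_0)^{1/2}\,\psi^\bullet_{J+j,k_0+k}(\theta_0+2^{-J}t)$$

*differs from the function $\psi^\bullet_{jk}$ of the line with phase $\phi(\theta_0)$ by $o(1)$, locally uniformly in $t$ and uniformly in $\theta_0$.*

*In (a) and (b), inner products and $\mathbb L^w$ norms ($1\le w\le\infty$) for the rescaled densities converge as well. The functions converge in $\mathbb L^p(dt)$ after multiplication by the $p$-th roots of these densities.*

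*(c) On the line and on the half-line, every finite subfamily of $(\psi_\lambda)$ is linearly independent.*

The second result is the localization principle. Call an array $\chi$ with values in $[0,1]$ *$\delta$-slow* if

$$|\chi_\lambda-\chi_{\lambda'}|\le\delta\,G_\lambda(t_{\lambda'})\qquad\text{whenever }|j-j'|\le1 .$$

With the notation of (3), put $f^\chi=\sum_\lambda\chi_\lambda c_\lambda\psi_\lambda^+$.

**Lemma 2.** *(a) For every $f$ there is an array $c^*\ge0$ with $\|c^*\|_{\mathbf b}\le C\|f\|_B$ such that every $\delta$-slow $\chi$ satisfies*

$$|\langle f^\chi,\psi_\lambda\rangle|\le|\langle f,\psi_\lambda\rangle|+\delta c^*_\lambda\qquad\text{for all }\lambda .$$

*(b) Let $\chi^1,\dots,\chi^n\ge0$ be finitely supported, with $\sum_i\chi^i\le1$. From $D^{-\nu}f+\varepsilon\dot W$ and auxiliary randomness one can construct observations $D^{-\nu}f^{\chi^i}+\varepsilon\dot W_i$, $1\le i\le n$, with independent white noises $\dot W_i$.*

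## 4. Proof of the main result

### 4.1 Scheme of the proof

**Scaling.** The loss is convex, so randomized estimators bring no gain. Since one can add noise, $R_\varepsilon(M)$ is nondecreasing in $\varepsilon$. It is also nondecreasing in $M$, and homogeneous of degree $p$ in $(\varepsilon,M)$. This gives the following property.

> **(S)** Multiplying the noise level or the radius by $1+\eta$ multiplies the risk by a factor in $[1,(1+\eta)^p]$.

Property (S) also holds for a ball intersected with a subspace, and for $\mathcal E$. It holds for $\mathcal F$ and $\mathcal C$ too, with the bound on the cost as radius. These three functions are therefore continuous once they are known to be finite. Two-point priors show that they are positive.

**Normalization.** We take $b_l=l^{-\nu}$ until the end of Section 4.3, so that we observe $Y=D^{-\nu}f+\varepsilon\dot W$. Put $L=\log_2(1/\varepsilon)$ and

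$$M=1,\ \ \mathsf R=\varepsilon^{\zeta p}\ \text{ in cases (i) and (ii)},\qquad M=\Lambda^{1/u},\ \ \mathsf R=\Lambda\varepsilon^{\zeta p}\ \text{ in case (iii)}.$$

By homogeneity and (S), it suffices to show that $R_\varepsilon(M)$ is equivalent to $\mathcal F(\varepsilon)$, $\mathcal E(\varepsilon)$ and $\Lambda\mathcal C(\varepsilon)$ in the three cases. By (S) and a subsequence argument, we may take $\varepsilon=\tau2^{-JA}$ with $\tau$ fixed and $J\to\infty$. In case (ii) we take instead $\varepsilon=\tau2^{-JE}$ with $2^{-E}<\tau\le1$.

**The core.** The endpoint $0$ is called *main*. The endpoint $\pi$ is main if $\alpha=\beta$, and *minor* otherwise. When it is main, constructions made near $0$ are repeated near $\pi$ by reflection.

The *cell* $(j,m)$ at an endpoint consists of the nodes of level $j$, in the adjacent half of the interval, whose distance to that endpoint lies in $[2^{-m},2^{1-m})$. On the half-line, $m$ ranges over $\mathbb Z$. Put $J_m=\lfloor(L-m(E-A))/A\rfloor$. The *core* $\mathcal K_N$ is the union of the following cells:

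- in case (i), those with $|j-\lfloor L/A\rfloor|\le N$ and $m\le N$;
- in case (ii), those at main endpoints with $|j-\lfloor L/E\rfloor|\le N$ and $j-m\le N$;
- in case (iii), those at main endpoints with $|j-J_m|\le N$ and $\sqrt L\le m\le\Lambda-\sqrt L$.

In case (iii), the *diagonal* $h\in\mathbb Z$ is the union of the cells at main endpoints with $j=J_m+h$.

The empirical coefficient $\tilde c_\lambda=2^{j\nu}Y(\psi_\lambda)$ is normal with mean $c_\lambda$ and standard deviation at most $\varepsilon2^{j\nu}$.

**Lemma 3.** *There are estimators $\hat c_\lambda$ such that, uniformly over $\|f\|_B\le M$ and over arrays $0\le\chi\le1$,*

$$\Big(\mathbb E\Big\|\sum_\lambda\chi_\lambda(\hat c_\lambda-c_\lambda)\psi_\lambda^+\Big\|_p^p\Big)^{1/p}\le C\,\mathsf R^{1/p}.$$

*If $\chi$ vanishes on $\mathcal K_N$, the constant $C$ can be replaced by $C2^{-cN}+o(1)$, with $c>0$. In case (ii) both bounds also hold on the half-line, for every $\varepsilon$ and without the term $o(1)$. In case (iii), inequality (5) holds on each diagonal with a uniform constant.*

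**Finite models.** Suppose the unknown function lies in the span of finitely many independent $\psi_\lambda^+$, $\lambda\in W$. By sufficiency the problem becomes a *finite model* $\omega=(\Sigma,\Psi)$. One observes $y\sim\mathcal N(x,\Sigma)$ in $\mathbb R^W$ and estimates $\Psi x$ under the loss $\|\cdot\|_p^p$. Here $\Sigma$ is a multiple of the inverse Gram matrix of the $D^{-\nu}\psi^+_\lambda$, and $\Psi$ is a linear map into $\mathbb L^p(dt)$ that incorporates the density. Write $\mathcal B_\omega(\Pi)$ for the Bayes risk.

**Lemma 4.** *Let $\Omega$ be a set of finite models, with $W$ fixed, on which $\Sigma$, $\Sigma^{-1}$ and $\Psi$ are bounded.*

*(a) Bayes risks and minimax risks are bounded and uniformly continuous on $\Omega$, uniformly over priors and over parameter sets.*

*(b) For every $\delta>0$ there is $\eta>0$ with the following property. Let $\omega\in\Omega$ and $n\ge n_0(\omega,\delta)$. Take independent observations in known models $\omega_1,\dots,\omega_n\in\Omega$, all within $\eta$ of $\omega$, with parameters $x_1,\dots,x_n$. There are estimators $\hat g_i$, using all the observations, such that for all parameter values*

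$$\frac1n\sum_i\mathbb E\|\hat g_i-\Psi_ix_i\|_p^p\le\mathcal B_\omega(\Pi_x)+\delta\Big(1+\frac1n\sum_i|x_i|\Big),$$

*where $\Pi_x$ is the empirical law of the $x_i$.*

Below we use the cutoff $\chi_N(x)=\min\{1,(2-|x|/N)_+\}$.

### 4.2 Sparse case

On the half-line, the dilation $g\mapsto2^{-(s-d/q)}g(2\,\cdot)$ preserves $\|g\|_B$. It multiplies $\|g\|_p$ by $2^{-(s-d\Delta)}$ and $\|D^{-\nu}g\|_2$ by $2^{-E}$. This proves the periodicity of $\varepsilon^{-\zeta p}\mathcal E(\varepsilon)$.

**Finite-dimensional convergence.** Let $W$ be a finite set of indices of the half-line. Let $\mathcal E_W(\tau)$ be the minimax risk over the part of the unit ball spanned by the $\psi^+_\lambda$, $\lambda\in W$. Let $R_{\varepsilon,W}$ be the corresponding risk on the interval, with the levels shifted by $J$. Parametrize the latter problem by

$$f_x=2^{-J(E-\nu)}\sum_{(j,k)\in W}x_{jk}\,\psi^+_{J+j,k},$$

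and multiply the loss by $2^{Jp(s-d\Delta)}$. By Lemma 1(a) and (c), this finite model converges to that of $g_x=\sum x_\lambda\psi_\lambda^+$ at noise level $\tau$. If there are two main endpoints, each half of the interval is mapped to its own half-line, and the interactions between them tend to zero by (4).

By Lemma 1(a), (4) and dominated convergence, $\|f_x\|_B\to\|g_x\|_B$ for each $x$. The limit is a norm on $\mathbb R^W$, so the ratio tends to one uniformly in $x\ne0$. Lemma 4(a) and (S) now give

$$2^{Jp(s-d\Delta)}R_{\varepsilon,W}\longrightarrow\mathcal E_W(\tau). \tag{6}$$

**Reduction to finite dimension.** Let $\delta_\lambda$ be the distance from $t_\lambda$ to the main endpoints, and put

$$\chi_\lambda=\chi_N(j-J)\;\chi_N\big((\log_2(2^j\delta_\lambda)-1)_+\big).$$

The map $x\mapsto(\log_2x-1)_+$ is $1$-Lipschitz, and it changes by at most $1$ when $x$ is doubled. Hence $\chi$ is $(C/N)$-slow. It equals $1$ on $\mathcal K_N$, and it is supported in the shift of a finite set $W_N$ that does not depend on $J$.

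By Lemma 2(a), $\|f^\chi\|_B\le1+C/N$. By Lemma 2(b), $f^\chi$ can be observed at noise level $\varepsilon$. Estimate $f^\chi$ by a nearly minimax rule on its finite-dimensional ball, and estimate $f-f^\chi=f^{1-\chi}$ by Lemma 3. Minkowski's inequality and (S) yield

$$R_{\varepsilon,W_N}^{1/p}\le R_\varepsilon(1)^{1/p}\le(1+C/N)\,R_{\varepsilon,W_N}^{1/p}+(C2^{-cN}+o(1))\,\varepsilon^\zeta .$$

The same argument applies on the half-line with $J=0$. It shows that $\mathcal E(\tau)<\infty$ and $\mathcal E_{W_N}(\tau)\to\mathcal E(\tau)$. Let $J\to\infty$ using (6), and then let $N\to\infty$. We obtain

$$R_\varepsilon(1)\sim2^{-Jp(s-d\Delta)}\mathcal E(\tau)=\mathcal E(\varepsilon).$$

### 4.3 Regular and critical cases

We use the labels of Lemma 1(b). Consider a block prior of length $T'$. Its *blocks* are the intervals $I=[\theta_I,\theta_I+T')$ with $\theta_I\in T'\mathbb Z$. To *place* $c\in\mathbb R^W$ on $I$ means to form the polynomial

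$$\sum_{(j,k)\in W}c_{jk}\,\psi^+_{j,\,k+2^j\theta_I/\pi}.$$

In case (iii) all blocks will lie within distance $O(2^{-\sqrt L})$ of a main endpoint, where $\rho/\rho_0\to1$ and $\phi\to\phi(0)$.

**Transport of profiles.** For an integer $J$ and $\sigma>0$, obtain $\mathbf P^{J,\sigma}$ from $\mathbf P$ as follows. Shift the levels by $J$, multiply the block lengths by $2^{-J}$, multiply the coefficients by $2^{-J(s+1/2)}\sigma^{E-A}$, and dilate the steps by $\sigma$. In case (i) only $\sigma=1$ is allowed.

This replaces $g_c$ by $2^{-Js}\sigma^{E-A}g_c(2^J\cdot)$. The $\mathbb L^q$ norm of $\rho_0^{1/q-1/2}$ on a step is multiplied by $\sigma^{A-E}$, so the cost of each level is preserved. At noise level $\varepsilon=\tau2^{-JA}\sigma^{E-A}$ the value is

$$\operatorname{val}_\varepsilon(\mathbf P^{J,\sigma})=(2^{-Js}\sigma^{-d\Delta})^p\operatorname{val}_\tau(\mathbf P)=(\varepsilon/\tau)^{\zeta p}\operatorname{val}_\tau(\mathbf P), \tag{7}$$

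where the last equality uses $\sigma=1$ or $\Theta=0$. This proves the periodicity statements for $\mathcal F$ and $\mathcal C$. If $p\ne q$ in case (iii), then $E\ne A$ and every ratio $\varepsilon/\tau$ can be reached. Hence $\varepsilon^{-\zeta p}\mathcal C(\varepsilon)$ is constant.

#### Lower bound

Fix a profile $\mathbf P$ admissible for $\mathcal F(\tau)$, or a cone profile of length $n$ admissible for $\mathcal C(\tau)$. Shrinking its steps slightly does not increase the cost and changes the value arbitrarily little. We may therefore assume that all steps below are separated by gaps proportional to their lengths.

In case (i) let $\mathbf P_\varepsilon=\mathbf P^{J,1}$. In case (iii) let $\mathbf P_\varepsilon$ be the union of copies $\mathbf P^{J',\sigma}$ with $\varepsilon=\tau2^{-J'A}\sigma^{E-A}$, where $\sigma$ runs through a geometric progression of ratio $2^{-n}$ filling $[2^{\sqrt L-\Lambda},2^{-\sqrt L}]$.

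- If $p=q$, all copies have $J'=J$, and their costs add in $\ell^q$.
- If $p\ne q$, the $J'$ run through an integer progression of step $n|E-A|/A$. The copies have disjoint sets of levels, and their costs add in $\ell^r$.

The number of copies is at most $\Lambda/n$ and is equivalent to $\Lambda/n$. In every case, therefore, $\operatorname{cost}(\mathbf P_\varepsilon)\le M$.

Let $n_S$ be the number of blocks contained in a step $S$ of $\mathbf P_\varepsilon$. In case (i), $n_S\asymp2^J$. In case (iii), $n_S\asymp\sigma2^{J'}\ge c\,2^{E\sqrt L/A}$. So $\sum_S1/n_S$ tends to zero faster than any power of $1/L$.

On each of these blocks $I$, place an independent draw from the prior of its step. Call the result $f_I$, and put $f_S=\sum_{I\subset S}f_I$ and $f=\sum_Sf_S$.

*Bayes risk.* Bound the loss below by the sum of the losses on the blocks. For the loss on $I$, reveal all the other draws. By Lemma 1(b) and (c), the remaining finite model approaches that of the line after rescaling. Lemma 4(a) and Riemann sums show that the Bayes risk is at least

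$$\operatorname{val}_\varepsilon(\mathbf P_\varepsilon)-o(\mathsf R).$$

*Besov norm.* If $t_\lambda$ lies $\iota$ block lengths away from $I\subset S$, then (4) gives, for every $n'$,

$$2^{js}\|\psi_\lambda\|_q\,|\langle f_I,\psi_\lambda\rangle|\le C_{n'}\,n_S^{-1/q}(1+\iota)^{-n'}. \tag{8}$$

Call a node *near* $S$ if it lies within $\sqrt{n_S}$ block lengths of $S$. For small $\varepsilon$ no node is near two steps. By (8), the needlet coefficients of $f_S$ at nodes not near $S$ have norm $O(1/n_S)$.

Let $X_{S,j}$ be the norm $|\cdot|_j$ of the coefficients of $f_S$ at the nodes near $S$. Apply Minkowski's inequality in $\mathbb L^q(\mathbb P)$ to each sum $\sum_I\langle f_I,\psi_\lambda\rangle$. Then pass to the limit by Lemma 1(b), with (8) as domination. This produces the sums in (2), and hence

$$\|X_{S,j}\|_{\mathbb L^q(\mathbb P)}\le\|\rho^{1/q-1/2}\gamma_j\|_{\mathbb L^q(S)}+o(1).$$

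For $q=\infty$ this bound holds almost surely. For $q<\infty$, (8) shows that changing one draw changes $X_{S,j}^q$ by $O(1/n_S)$. The Efron–Stein inequality then gives $\operatorname{Var}(X_{S,j}^q)=O(1/n_S)$.

Fix $\delta>0$. Outside an event of probability $O(\sum_S1/n_S)$, no $X_{S,j}$ exceeds the cost of its step and level by more than $\delta$. Outside this event, $\|f\|_B\le(1+C\delta)M$.

Finally, (5) shows that every $f$ in the support of the prior satisfies $\|f\|_p\le CL\varepsilon^\zeta$. Replacing an estimator by zero when its norm exceeds twice this bound does not increase its loss on the support. So the exceptional event contributes only $o(\mathsf R)$ to the Bayes risk. By (S), and since $\delta$ is arbitrary,

$$R_\varepsilon(M)\ge\operatorname{val}_\varepsilon(\mathbf P_\varepsilon)-o(\mathsf R).$$

Lemma 3 gives $R_\varepsilon(M)\le C\mathsf R$. Taking the supremum over $\mathbf P$ and using (7), we conclude that $\mathcal F(\tau)$ and $\mathcal C(\tau)$ are finite and that the lower bound holds.

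#### Upper bound

We fix $N$, then a large multiple $T$ of $2^{2N+1}\pi$, then $\delta>0$, and let $\varepsilon\to0$. All bounds are uniform over $\|f\|_B\le M$.

In case (i) there is one *patch*, $Q=[2^{-N},\pi-2^{-N}]$, with base level $J=\lfloor L/A\rfloor$. In case (iii) the patches are the intervals $Q=[2^{-m},2^{1-m})$ with $\sqrt L\le m\le\Lambda-\sqrt L$, and their base levels are $J=J_m$. The number $n_Q$ of blocks of length $2^{-J}T$ contained in $Q$ tends to infinity, uniformly in $Q$.

Let $\tilde\chi_T$ be the continuous piecewise linear function that vanishes outside $[\sqrt T,T-\sqrt T]$ and equals $1$ on $[2\sqrt T,T-2\sqrt T]$. For each block $I$ put

$$\chi^I_\lambda=\chi_N(j-J)\,\tilde\chi_T\big(2^J(t_\lambda-\theta_I)\big),\qquad f_I=f^{\chi^I}.$$

These cutoffs have disjoint supports. They are $(1/N+C_NT^{-1/2})$-slow, hence $(2/N)$-slow for large $T$. For large $T$, the function $f_I$ is obtained by placing on $I$ a vector with $j_0=J-2N$ and $j_1=J+2N$. Write this vector as $\varepsilon2^{J\nu}x_I$.

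For the indices involved, $2^{js}\|\psi_\lambda\|_q\,\varepsilon2^{J\nu}\asymp_N(n_QT)^{-1/q}$. Define

$$X_Q=(n_QT)^{-1/q}\,\big\|(x_{I,\lambda})_{I\subset Q,\,\lambda}\big\|_{\ell^q}.$$

In case (iii), either $p=q$ and all patches use the same levels, or $p\ne q$ and each level is used by at most $C_N$ patches. Since $\|c\|_{\mathbf b}\le CM$, we get

$$\|(X_Q)_Q\|_{\ell^u}\le C_NM . \tag{9}$$

In case (i) this reads $X_Q\le C_N$.

*Step 1: negligible terms.* Decompose

$$f=\sum_If_I\mathbf 1_I+\sum_If_I\mathbf 1_{I^c}+\sum_\lambda\Big(1-\sum_I\chi_\lambda^I\Big)c_\lambda\psi_\lambda^+ .$$

The indices with $t_\lambda$ in a patch and $|j-J|\le2N$ lie in $O(N)$ levels in case (i), and in $O(N)$ diagonals in case (iii). So (5) applies to them with a constant $C_N$. The sum of $(\varepsilon2^{j\nu})^pv_\lambda^{1-p/2}$ over these indices is at most $C_N\mathsf R$.

Estimate the second term by substituting $\tilde c_\lambda$ for $c_\lambda$. When $\chi_\lambda^I>0$ we have $G_\lambda\ge4^{-N}\sqrt T$ on $I^c$. So $\psi_\lambda^+\mathbf 1_{I^c}$ satisfies the first bound of (4) with an extra factor $C_N/T$, and the risk of this term is at most $C_NT^{-p}\mathsf R$.

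In the third term, use Lemma 3 outside $\mathcal K_N$ and use $\tilde c_\lambda$ on $\mathcal K_N$. In each cell of $\mathcal K_N$, the proportion of indices with $\sum_I\chi^I_\lambda<1$ is at most $C_NT^{-1/2}+o(1)$.

The $p$-th root of the risk for the second and third terms together is therefore at most

$$\big(C2^{-cN}+C_NT^{-1/(2p)}+o(1)\big)\,\mathsf R^{1/p}. \tag{10}$$

*Step 2: the main term.* By Lemma 2(b), the $f_I$ can be observed independently at noise level $\varepsilon$. Estimating $f_I\mathbf 1_I$ is a finite model $\omega_I$ with parameter $x_I$ and target in $\mathbb L^p([0,T])$, whose loss is multiplied by

$$w_I=(\varepsilon2^{J(\nu+1/2)})^p\,2^{-J}\rho(\theta_I)^{1-p/2}\ \asymp_{N,T}\ \varepsilon^{\zeta p}/n_Q .$$

By Lemma 1(b) and (c), $\omega_I$ is within $o(1)$ of the model of the line with phase $\phi(\theta_I)$ and unit noise.

Cut each patch into a fixed number of nearly equal steps, each a union of consecutive blocks. Choose this number so large that, on each step, $\rho$ varies by a factor of at most $1+\delta$, the phase varies by at most $\delta$, and Lemma 4(b) applies. Only finitely many reference models are needed: one for each step in case (i), and the model with phase $\phi(0)$ in case (iii).

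Give each step the empirical law of its vectors $\varepsilon2^{J\nu}x_I$. This defines a profile $\mathbf P_f$, which in case (iii) we regard as a cone profile. Apply Lemma 4(b) on every step. The resulting estimators $\hat f_I$ do not require knowledge of $\mathbf P_f$. Using also Lemma 4(a), we get

$$\sum_I\mathbb E\int_I|\hat f_I-f_I|^p\rho\,d\theta\ \le\ \operatorname{val}_\varepsilon(\mathbf P_f)+C_{N,T}\,\delta\,\varepsilon^{\zeta p}\sum_Q(1+X_Q)\ \le\ \operatorname{val}_\varepsilon(\mathbf P_f)+C_{N,T}\,\delta\,\mathsf R . \tag{11}$$

The last inequality follows from (9) and Hölder's inequality. Since the blocks are disjoint, the left side is the risk for $\sum_If_I\mathbf 1_I$.

*Step 3: the cost of $\mathbf P_f$.* Split the sum in (2) into the term $\iota=0$ and the terms $\iota\ne0$.

In rescaled units, the coefficients vanish within $\sqrt T/2$ of the ends of the block. For the remaining $\lambda$, (4) shows that the matrix

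$$\Big(\sum_{\iota\ne0}|\langle\psi^+_\lambda,\psi_{j,k+\iota n_j}\rangle|\Big)_{k,\lambda}$$

has row and column sums at most $C_N/T$. By Minkowski's inequality and Schur's test, the terms $\iota\ne0$ add at most $C_NX_Q/T$ to the cost of a level on $Q$.

For $\iota=0$, consider the array whose entry at $(j,k)$ is $\langle f_I,\psi_{jk}\rangle$, where $I$ is the block containing $2^{-j}k\pi$. By Lemma 1(b), the cost of level $j$ on $Q$ due to $\iota=0$ differs from the norm $|\cdot|_j$ of the corresponding part of this array by at most $(C_{N,T}\delta+o(1))X_Q$. By Lemma 2(a), the whole array has norm at most $(1+C/N)M$.

The errors combine over levels and patches into at most $C_N$ times their $\ell^u$ norm, for the same reason as in (9). Consequently

$$\operatorname{cost}(\mathbf P_f)\le(1+\eta)M,\qquad \eta=C/N+C_N/T+C_{N,T}\delta+o(1).$$

In case (i), (S) gives $\operatorname{val}_\varepsilon(\mathbf P_f)\le(1+\eta)^p\mathcal F(\varepsilon)$.

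In case (iii), the steps lie in $[2^{-\Lambda},1]$. When $p\ne q$, the levels lie among fewer than $\Lambda|E-A|/A$ consecutive integers. So $\mathbf P_f$ has a length $n\in[\Lambda,\Lambda+C]$, and (S) gives $\operatorname{val}_\varepsilon(\mathbf P_f)\le(1+\eta)^p\,n\,\mathcal C(\varepsilon)$.

Combine these bounds with (10) and (11) by Minkowski's inequality. Letting $\varepsilon\to0$, $\delta\to0$, $T\to\infty$ and $N\to\infty$, in this order, proves the upper bound.

#### General singular values

Lemma 3 and Step 1 only need unbiased Gaussian estimates of $c_\lambda$ with standard deviation $O(\varepsilon2^{j\nu})$. These exist whenever $b_l\asymp l^{-\nu}$.

Every other part of Sections 4.2 and 4.3, for both bounds, involves only degrees $l$ that tend to infinity as $\varepsilon\to0$. Let $b'<b_-$ and $b''>b_+$. On those degrees, adding noise shows that our experiment is more informative than the one with singular values $b'l^{-\nu}$, and less informative than the one with $b''l^{-\nu}$. Letting $b'\uparrow b_-$ and $b''\downarrow b_+$ and using (S) completes the proof of Theorem 1. ∎

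## 5. Appendix

**Proof of Lemma 1.** (a) The Mehler–Heine formula (Szegő (1975), Theorems 8.1.1 and 8.1.2) states, in our normalization, that

$$l^{-(d-1)/2}P_l(z/l)\to2^{(\alpha-\beta)/2}e(z)\quad\text{locally uniformly},\qquad 2^jt_{jk}\to z_k\quad(j\to\infty).$$

By Riemann sums, $2^{-Jd}H(2^{-J}D)(2^{-J}t,2^{-J}t')$ converges locally uniformly to the kernel of the half-line, for bounded, compactly supported, piecewise continuous $H$. This covers the weights $v_\lambda$ and the functions $\psi^\bullet_\lambda$.

(b) Put $h=(\alpha+\beta+1)/2$. The functions $\sqrt\rho\,P_l$ are uniformly bounded, and for $l\sin\theta\ge1$

$$\sqrt{\rho(\theta)}\,P_l(\theta)=\sqrt{2/\pi}\,\cos\Big((l+h)\theta-\frac{(2\alpha+1)\pi}{4}\Big)+O\Big(\frac1{l\sin\theta}\Big)$$

(Szegő (1975), Theorems 7.32.2 and 8.21.13).

Take $l=2^j$. Every node is within $o(2^{-j})$ of a zero of the cosine. Each such zero has a node nearby because of the sign change, and only one because of the spacing in Theorem 2. This gives the labelling.

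Now insert the formula in the kernels. The terms involving $\theta-\theta'$ form Riemann sums for the kernel of the line. The terms involving $\theta+\theta'$ total $O(1/\sin\theta_0)=o(2^J)$, by summation by parts. The remainders also total $o(2^J)$. This gives $v_\lambda\sim\pi2^{-j}\rho(t_\lambda)$ and the stated convergence.

In (a) and (b), the bounds (4) on the interval show that the rescaled functions are $O((1+|t|)^{-n})$ for every $n$. The rescaled densities converge and are $O((1+|t|)^{d-1})$. Dominated convergence gives the statements on norms and inner products.

(c) Suppose a finite combination vanishes, and let $j$ be its top level. Only level $j$ contributes at frequencies in $(2^{j-1},2^j)$, and $a(2^{1-j}\xi)\ne0$ on a subinterval of these. So a combination of the entire functions $\xi\mapsto e(\xi t_{jk})$, or $\xi\mapsto e^{-i\xi t_{jk}}$ on the line, vanishes identically. These functions are orthogonal on $[0,2^j]$ with weight $\xi^{d-1}$, or on $[-2^j,2^j]$. Hence the coefficients of level $j$ vanish, and we conclude by induction. ∎

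**Proof of Lemma 2.** (a) By (3),

$$\langle f^\chi,\psi_\lambda\rangle=\chi_\lambda\langle f,\psi_\lambda\rangle+\sum_{\lambda'}(\chi_{\lambda'}-\chi_\lambda)\,c_{\lambda'}\langle\psi^+_{\lambda'},\psi_\lambda\rangle .$$

Take $c_\lambda^*=\sum_{\lambda'}G_\lambda(t_{\lambda'})\,|\langle\psi^+_{\lambda'},\psi_\lambda\rangle|\,|c_{\lambda'}|$, and apply (4) and Schur's test.

(b) Define $U_ig=\sum_\lambda\chi^i_\lambda\langle g,\psi_\lambda\rangle\psi_\lambda$. These are positive operators of finite rank, and $U_iD^{-\nu}f=D^{-\nu}f^{\chi^i}$. Since the frame is tight, $\sum_iU_i\le\mathrm{Id}$. Hence $\sum_iU_i^2\le\mathrm{Id}$, and $U=(U_1,\dots,U_n)$ is a contraction into the direct sum of $n$ copies of $\mathbb L^2$.

Apply $U$ to the observation. The resulting noise has covariance $\varepsilon^2UU^*\le\varepsilon^2\,\mathrm{Id}$. It remains to add an independent Gaussian noise with covariance $\varepsilon^2(\mathrm{Id}-UU^*)$. ∎

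**Proof of Lemma 3.** Consider a cell $(j,m)$ at a main endpoint, and put

$$i=j-m\ge-C,\qquad z=jA+m(E-A)-L,\qquad w=-js+md\Delta,\qquad \sigma_j=\varepsilon2^{j\nu}.$$

The cell has $O(2^i)$ nodes, with weights $v\asymp2^{-j-m(d-1)}$. Let $M_{jm}\le CM$ be the norm $|\cdot|_j$ of the restriction of $c$ to the cell. Direct substitution gives

$$\|c\|_{\ell^q(\text{cell})}\le CM_{jm}\,\sigma_j2^{i/q-z},\qquad \sigma_j2^{i/p}v^{1/p-1/2}\asymp2^{w+z}.$$

Let $e_{jm}^p$ denote the contribution of the cell to the risk. By (5), the rules $\hat c=\tilde c$ and $\hat c=0$ give, respectively,

$$e_{jm}\le C2^{w+z},\qquad\qquad e_{jm}\le CM_{jm}2^{w+i\Delta_+}. \tag{12}$$

For $z\ge0$, a third rule is hard thresholding of $\tilde c$ at $t\sigma_j$, where $t=4\sqrt{p(1+z)}$. If the noise is at most $t\sigma_j/2$ in absolute value, the error is at most $2\min(|c_\lambda|,t\sigma_j)$. Otherwise it is at most three times the noise. So

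$$\mathbb E|\hat c_\lambda-c_\lambda|^p\le C\min(|c_\lambda|,t\sigma_j)^p+C\sigma_j^pe^{-t^2/16}.$$

For any $0<y\le\min(p,q)$, bound the first term by $C(t\sigma_j)^{p-y}|c_\lambda|^y$ and use Hölder's inequality. This gives

$$e_{jm}^p\le C\,2^{p(w+z)-yz}\,(1+z)^{p/2}\,(1+M_{jm}^y). \tag{13}$$

We use $\hat c=\tilde c$ for $z<0$, and thresholding for $z\ge0$ unless stated otherwise. Put $\kappa=\Delta(\nu+\frac12)+s(\frac12-\frac1p)$, so that $\Theta=d\kappa-s/2$. We have

$$w=-\frac sA(z+L)+\frac{m\Theta}A,\qquad\text{and, if }\Theta>0,\qquad w=-\zeta(z+L)-\frac{i\Theta}E . \tag{14}$$

If $\Theta\le0$, then $\kappa<s/2$ because $d>1$. This means $\Delta(\nu+\frac12)<s/p$, and it follows that

$$p(1-s/A)<\min(p,q). \tag{15}$$

At the minor endpoint the same formulas hold with $d'=2\beta+2\in(1,d)$ in place of $d$. We mark the corresponding quantities with a prime.

*Case (i).* Take $y=\min(p,q)$. By (12)–(15),

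$$e_{jm}\le C\varepsilon^\zeta2^{-c(|z|+m)}\le C\varepsilon^\zeta2^{-c'(|j-L/A|+m)}.$$

This also holds at the minor endpoint, where $\Theta'<0$. Summing over the cells proves both bounds.

*Case (ii).* Take $y=\min(p,q)$. If $p>q$, replace thresholding by $\hat c=0$ when $qz>i$. For $p>q$ and $z\ge0$, (12)–(14) then give

$$e_{jm}\le C\varepsilon^\zeta(1+z)^{1/2}\,2^{-F(z,i_+)},\qquad F(z,i)=\zeta z+\frac{i\Theta}E-\Delta\min(qz,i).$$

The function $F$ is homogeneous and piecewise linear, and it is positive on the two coordinate half-axes. On the remaining ray $i=qz$,

$$F(1/q,1)=\frac{(d-1)(\kappa-\Delta/2)}{E}>0,$$

since $\kappa>s/(2d)>\Delta/2$. Hence $F\ge c(z+i)$ on the quadrant. For $p\le q$ the last term of $F$ is absent. For $z<0$ we use $\zeta<1$. In all cases

$$e_{jm}\le C\varepsilon^\zeta2^{-c(|z|+i)}\le C\varepsilon^\zeta2^{-c'(|j-L/E|+i)}.$$

Summation settles the main endpoints and the half-line.

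At the minor endpoint, suppose first that $\Theta'>0$. The total error is then $O(\varepsilon^{\zeta'})$, and

$$\zeta'-\zeta=\frac{(d-d')(\kappa-\Delta/2)}{EE'}>0 .$$

If $\Theta'\le0$, then (15) holds, and (12)–(14) give a total error $O(L\varepsilon^{s/A})$, where $s/A>\zeta$. In both cases the error is $o(\varepsilon^\zeta)$.

*Case (iii).* On the diagonal $h$ we have $z=hA+O(1)$ and $i=(L-mE)/A+h+O(1)$. So the diagonal has $O(\Lambda+|h|)$ cells, and each value of $i$ occurs a bounded number of times.

Fix a point $t$. Each cell contributes $O(1)$ to $\sum_\lambda G_\lambda(t)^{-n}$. All but a bounded number of cells are at distance at least $2^{-m-1}$ from $t$, and these contribute $O(2^{-i(n-1)})$. The sum is therefore bounded, and (5) holds on each diagonal.

If $p=q$, a diagonal lies in one level. If $p\ne q$, it contains a bounded number of cells of each level. In both cases $\|(M_{jm})\|_{\ell^u}\le CM=C\Lambda^{1/u}$ on the diagonal.

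By (15) and the hypothesis on $u$, we can choose $y$ with $p(1-\zeta)<y\le\min(p,q,u)$. Hölder's inequality gives $\sum(1+M_{jm}^y)\le C(\Lambda+|h|)$ on the diagonal. By (12)–(14), its risk is at most $C\,\mathsf R\,2^{-c|h|}$. We sum over $h$ by Minkowski's inequality, and the diagonals with $|h|>N$ give the term $C2^{-cN}$.

On the diagonals with $|h|\le N$, only $O_N(\sqrt L)$ cells lie outside $\mathcal K_N$. The same Hölder bound shows that their risk is $o(\mathsf R)$. For this we may choose $y<u$.

At the minor endpoint $\Theta'<0$. Applying the bounds of case (i) to $f/M$ at noise level $\varepsilon/M$ gives a risk $O(\Lambda^{p(1-\zeta)/u}\varepsilon^{\zeta p})=o(\mathsf R)$. ∎

**Proof of Lemma 4.** Write every estimator as $\Psi y+h(y)$. Its risk is

$$r_\omega(h,x)=\mathbb E\|\Psi Z+h(x+Z)\|_p^p,\qquad Z\sim\mathcal N(0,\Sigma).$$

Replace $h$ by $0$ wherever $\|h\|_p>K_0$. This can increase the loss only when $\|\Psi Z\|_p>K_0/2$. For $K_0=K_0(\delta)$ large, it therefore increases the risk by at most $\delta$, for all $\omega$ and $x$.

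For $\sup_y\|h(y)\|_p\le K_0$, write

$$r_\omega(h,x)=\int\|\Psi(y-x)+h(y)\|_p^p\,\varphi_\Sigma(y-x)\,dy,$$

where $\varphi_\Sigma$ is the Gaussian density. This expression is bounded by a constant $\bar r$, and it is uniformly continuous in $(\omega,x)\in\Omega\times\mathbb R^W$, uniformly in $h$. Part (a) follows.

For (b), choose $\eta$ so that moving $\omega$ by $\eta$ changes these risks by at most $\delta$. Take a cube outside which $\delta|x|\ge2\bar r$. By the Arzelà–Ascoli theorem on this cube, there are finitely many rules $h_1,\dots,h_k$ such that each $r_\omega(h,\cdot)$ is within $\delta(1+|x|)$ of some $r_\omega(h_l,\cdot)$ on all of $\mathbb R^W$.

Each $r_\omega(h_l,\cdot)$ is in turn within $\delta(1+|x|)$ of a real trigonometric polynomial $\varpi_l$. To see this, extend it from the cube to a continuous periodic function bounded by $\bar r$, and take a Fejér mean.

The bounded statistic $\exp(\mathrm i\,\xi\cdot y_i+\xi^\top\Sigma_i\xi/2)$ is unbiased for $\exp(\mathrm i\,\xi\cdot x_i)$. So each average $n^{-1}\sum_i\varpi_l(x_i)$ has an unbiased estimator with variance $O(1/n)$, uniformly in the parameters. Let $\hat l$ minimize these estimates, and set

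$$\hat g_i=\Psi_iy_i+h_{\hat l}(y_i).$$

For each fixed $l$, the realized average loss of $h_l$ also has variance $O(1/n)$. Since there are only $k$ rules, the expected average loss of the selected rule is at most

$$\mathcal B_\omega(\Pi_x)+C\delta\Big(1+\frac1n\sum_i|x_i|\Big)+O(n^{-1/2}),$$

with an absolute constant $C$. Rescaling $\delta$ and taking $n$ large proves (b). ∎
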